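\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\ST}{\overline{\mathbb{S}}_T}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\interv}{\mathbb{D}}
\newcommand{\bX}{\bar{X}}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
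\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Value Iteration for Optimal Investment\\ with Costly Expert Opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Knochenhauer, Merkel and Zhang on
power utility maximization with a hidden Markov drift and expert opinions that
can be bought for a fee. We work in their model, with relative risk aversion in
$(0,1)$, bounded portfolio weights, and continuous, coercive fees bounded away
from zero. The value function is obtained as the increasing limit of the values
of games with finitely many moves, and its continuity follows by letting one
agent copy another. This identifies it with the least stochastic supersolution
and reduces the problem between purchases to an exit time problem. Under their
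assumption that an optimal feedback map for the exit time problem yields a
pathwise unique strong solution, their candidate strategy is then optimal.
These steps use neither the stochastic Perron's method nor any PDE. The
characterization of the value function as the unique continuous viscosity
solution, under their growth and boundary conditions, follows from one short
comparison argument and needs no assumption on feedback maps.
\end{abstract}

\section{Introduction}

An investor who cannot see the drift of a stock has to estimate it. If the drift
is driven by a finite-state Markov chain, the estimate is the Wonham filter, and
utility maximization becomes a degenerate control problem for wealth and filter;
see \cite{RB}. Expert opinions which arrive exogenously were added to this model
in \cite{FGW}. Knochenhauer, Merkel and Zhang \cite{KMZ} let the investor choose
when to buy an opinion and how precise it should be. Trading is then a regular
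control, and each purchase is an impulse with a random outcome.

Their main result \cite[Theorem 5.6]{KMZ} has two parts. The value function $V$
equals the infimum $V^+$ of a class of stochastic supersolutions, and hence is the
unique continuous viscosity solution of the Hamilton--Jacobi--Bellman
quasi-variational inequalities (HJBQVI) with the appropriate growth and boundary
values. Moreover, it is optimal to buy an opinion on entering a certain region
$\interv$ and, in the meantime, to follow an optimal feedback map for an exit time
problem. The result assumes that this feedback map generates a pathwise unique
strong solution. The proof in \cite{KMZ}, which is the only one we know of, runs
the stochastic Perron's method of \cite{BS} once for the HJBQVI and once for the
exit time problem. Each run needs a comparison principle for semi-continuous
functions, and the second also needs an analysis at the boundary of $\interv$.

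In this article we prove the same result from the recursion
\[
  v_0=U,\qquad v_{n+1}=\max\{\cP v_n,\cM v_n\}.
\]
Here $U$ is the utility function, $\cP$ optimizes over holding one constant
portfolio weight for one deterministic period, and $\cM$ optimizes over one
purchase. Both are maximizations of continuous functions over compact subsets of
Euclidean space.

Sections~\ref{sec:model} and~\ref{sec:full} recall the problem. In
Section~\ref{sec:iteration} we show that $v_n\uparrow V$, and we prove that $V$ is
continuous by comparing two agents path by path. This already gives $V=V^+$. In
Section~\ref{sec:exit} we restart the plans attaining $v_n$ each time they call for
a purchase. The restart times converge to a time at which the state is in
$\interv$ or the horizon is reached. This yields the reduction to the exit time
problem, and optimality of the candidate strategy follows. None of these arguments
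involves viscosity solutions. The HJBQVI is treated separately in
Appendix~\ref{app:viscosity}. Since continuity is known by then, only continuous
functions have to be compared, and one penalty which is affine in wealth handles
both the growth and the non-local term. The assumption on the feedback map is used
only for the definition and optimality of the candidate strategy.

The tools have a long history. Building a least excessive majorant by iteration
goes back to gambling theory \cite{DS} and optimal stopping \cite{Shiryaev}, where
one also finds the passage to the limit along nearly optimal stopping times.
Building a value function from constant controls is the idea of Nisio's semigroup
\cite{Nisio,NR}, and approximation by step controls is classical
\cite{Krylov,ET}. The description of impulse control values as minimal
superharmonic functions and the final verification argument come from
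\cite{Christensen,BCS}, and were adapted to this model in \cite{KMZ}. The article
\cite{BCS} also approximates the value by iterated optimal stopping, while relying
on the stochastic Perron's method and a comparison principle. Penalizing with a
strict supersolution is taken from \cite{Ishii,KMZ}. Our contribution is to
combine the iteration with the copying and restarting arguments so that the PDE
drops out of the verification. Apart from the filtering equations which define
the problem and textbook stochastic calculus, we use only the Yamada--Watanabe
theorem and, in the appendix, the Crandall--Ishii lemma.

\section{Formulation of the Problem}\label{sec:model}

Let $Y$ be a Markov chain with generator $Q$ on the unit vectors $e_1,\dots,e_N$ of
$\R^N$, let $B$ be a Brownian motion, and let $\cN_1,\cN_2,\dots$ be random
variables with a common continuous density $\phi$. All of these are independent.
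The interest rate is zero, and the stock price satisfies
$\rd S_s=S_s[\mu^\intercal Y_s\,\rd s+\sigma\,\rd B_s]$ with $\mu\in\R^N$ and
$\sigma>0$. Portfolio weights lie in a compact interval $\Pi\ni0$. The horizon is
$T>0$, and $U(w):=w^{1-\alpha}/(1-\alpha)$ with $\alpha\in(0,1)$.

An opinion of quality $q\in[0,1)$ costs $K(s,q)$ at time $s\in[0,T]$. The function
$K$ is continuous, strictly increasing in $q$, and bounded below by some
$K_{\min}>0$. It is also coercive: for each $L>0$ there is $\bar q(L)<1$ with $K>L$ on
$[0,T]\times[\bar q(L),1)$.

With $\Delta^N$ the set of probability vectors in $\R^N$, put
\[
  \S:=[0,\infty)\times\Delta^N,\qquad \S_T:=[0,T)\times\S,\qquad \ST:=[0,T]\times\S.
\]
Points of $\ST$ are written $y=(t,x)=(t,w,p)$. In the problem started at $y$, the
market opens at time $t$, the agent owns $w$, and $Y_t$ has law $p$. This is the
meaning of the initial state on which the intervention operator of \cite{KMZ} is
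based.

An expert opinion strategy $\nu=(\tau_k,q_k)_{k\in\N}$ consists of times
$\tau_0:=t\le\tau_1\le\tau_2\le\dots$ in $[t,T]\cup\{\infty\}$ and qualities
$q_k\in[0,1)$. On $\{\tau_k\le T\}$ the agent learns
\[
  Z_k:=q_k\mu^\intercal Y_{\tau_k}+(1-q_k)\cN_k .
\]
Let $\cY^{\nu,k}$ be the completed filtration generated by $S$ and the processes
$(\ind_{\{\tau_j\le s\}},Z_j\ind_{\{\tau_j\le s\}})$, $j\le k$, and let $\cY^\nu$ be
defined in the same way with all $j\in\N$. For a $\Pi$-valued process $\pi$, let $\cE$
solve $\rd\cE_s=\pi_s\cE_s\,\rd S_s/S_s$ with $\cE_t=1$. Investing the fraction $\pi$
in the stock and paying the fees leads to the wealth
\begin{equation}\label{eq:wealth}
  W_s=\cE_s\Bigl(w-\sum_{k:\,\tau_k\le s}\frac{K(\tau_k,q_k)}{\cE_{\tau_k}}\Bigr),
  \qquad s\in[t,T].
\end{equation}

\begin{definition}
The pair $u=(\pi,\nu)$ is admissible for $y$ if $\pi$ is $\cY^\nu$-progressive, each
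$\tau_k$ is a $\cY^{\nu,k-1}$-stopping time, each $q_k$ is
$\cY^{\nu,k-1}_{\tau_k}$-measurable, and $W\ge0$. The value $V(y)$ is the supremum
of $\E[U(W_T)]$ over all such pairs.
\end{definition}

The equation for $\cE$ is linear with bounded coefficients. Hence, with
$\cE^*:=\sup_{s\in[t,T]}\cE_s$,
\begin{equation}\label{eq:moments}
  \E\bigl[(\cE^*)^2\bigr]\le C\qquad\text{and}\qquad
  \E|\cE_s-\cE_r|\le C|s-r|^{1/2},
\end{equation}
also conditionally on $Y_t$, where $C$ does not depend on $y$ or $u$. By
\eqref{eq:wealth}, an admissible strategy satisfies
\begin{equation}\label{eq:finite}
  W\le w\cE^*\qquad\text{and}\qquad
  \#\{k\in\N:\tau_k\le T\}\le w\cE^*/K_{\min}<\infty.
\end{equation}

\section{The Full Information Problem}\label{sec:full}

The state $X=(W,p)$ consists of the wealth and the conditional law of $Y$ given
the observations. Without purchases it evolves according to
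\begin{equation}\label{eq:sde}
  \rd X_s=f(X_s,\pi_s)\,\rd s+\Sigma(X_s,\pi_s)\,\rd I_s,
\end{equation}
where $I$ is a Brownian motion and
\[
  f(x,a):=\bigl(aw\mu^\intercal p,\;Q^\intercal p\bigr),\qquad
  \Sigma(x,a):=\bigl(aw\sigma,\;\sigma^{-1}(\diag[\mu]-\mu^\intercal p)p\bigr).
\]
By a \emph{basis} we mean a probability space with a completed filtration $\cG$ and a
$\cG$-Brownian motion $I$. A \emph{control} is a $\Pi$-valued $\cG$-progressive
process. Given a stopping time $\theta\le T$ and an $\S$-valued, square-integrable,
$\cG_\theta$-measurable $\xi$, equation \eqref{eq:sde} has a unique solution
$X^{\pi;\theta,\xi}$ with $X_\theta=\xi$. Its $p$-component solves a Lipschitz
equation in $\Delta^N$ which does not involve $\pi$, and
\begin{equation}\label{eq:exp}
  W_s=W_\theta\exp\Bigl(\int_\theta^s\bigl(\pi_r\mu^\intercal p_r
  -\tfrac12\sigma^2\pi_r^2\bigr)\rd r+\int_\theta^s\sigma\pi_r\,\rd I_r\Bigr).
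\end{equation}
In particular, $\sup_sW_s$ is square-integrable. We write $\bX_s:=(s,X_s)$.

To describe a purchase, set
\[
  \phi_n(z,q):=\frac1{1-q}\,\phi\Bigl(\frac{z-q\mu^n}{1-q}\Bigr),\quad
  m(z,p,q):=\sum_{n=1}^Np^n\phi_n(z,q),\quad
  \Xi^n(z,p,q):=\frac{p^n\phi_n(z,q)}{m(z,p,q)},
\]
with $\Xi:=p$ where $m=0$. Thus $m$ is the density of the opinion and $\Xi$ is the
posterior. For Borel functions $h$ on $\ST$ with $|h|\le C(1+w)$, define
\begin{equation}\label{eq:B}
  \cB^qh(y):=\int_\R h\bigl(t,(w-K(t,q))\vee0,\Xi(z,p,q)\bigr)\,m(z,p,q)\,\rd z,
  \qquad \cM h(y):=\sup_{q\in\cD(y)}\cB^qh(y).
\end{equation}
Here $\cD(y):=\{q:K(t,q)\le w\}$ is the set of affordable qualities and
$\sup\emptyset:=-1$. The truncation at zero has no effect for $q\in\cD(y)$, so $\cM$
is the intervention operator of \cite{KMZ}.

Let $u$ be admissible for $y$ and put $y_0:=y$. On $\{\tau_k\le T\}$, let $y_k^-$ and
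$y_k$ denote the pair of time and state just before and just after the $k$-th
purchase. Simultaneous purchases are processed one at a time. On
$\{\tau_k=\infty\}$, put $y_k^-:=y_k:=(T,X_T)$. The dynamics of the full information
problem are the following.
\begin{itemize}
\item[(F1)] The innovations process $I^\nu$, given by
$\rd I^\nu_s=\sigma^{-1}(\rd S_s/S_s-\mu^\intercal p_s\,\rd s)$, is a
$\cY^\nu$-Brownian motion. From $y_{k-1}$ to $y_k^-$ the state solves \eqref{eq:sde}
with $I=I^\nu$.
\item[(F2)] On $\{\tau_k\le T\}$ we have $q_k\in\cD(y_k^-)$ and
$\E[h(y_k)\,|\,\cY^{\nu,k-1}_{\tau_k}]=\cB^{q_k}h(y_k^-)$.
\end{itemize}
The first is the Wonham filter \cite[Theorem 9.1]{LS}, restarted at $\tau_{k-1}$. The
second is Bayes' rule, as $\cN_k$ is independent of $Y$, $B$ and the earlier noise
variables. If all purchases after the $k$-th are deleted, (F1) provides a
$\cY^{\nu,k}$-Brownian motion $I^k$ which agrees with $I^\nu$ up to $\tau_{k+1}$.
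Strategies can therefore be built one purchase at a time. Starting from $y_k$, one
chooses a control, a stopping time $\tau_{k+1}$ and an affordable quality $q_{k+1}$
on the basis $(\cY^{\nu,k},I^k)$.

We next recall the function $V^+$ from \cite[Definition 4.7]{KMZ}.

\begin{definition}\label{def:super}
The set $\cV^+$ of stochastic supersolutions consists of all upper semi-continuous
$h:\ST\to\R$ such that
\begin{itemize}
\item[(i)] $h$ is bounded below and $h\le C(1+w^{1-\alpha})$ for some $C>0$;
\item[(ii)] $h(T,w,p)\ge U(w)$ and $h\ge\cM h$;
\item[(iii)] for every admissible $(\pi,\nu)$, on the basis $(\cG,I)=(\cY^\nu,I^\nu)$,
\begin{equation}\label{eq:SM}
  \E\bigl[h\bigl(\bX^{\pi;\theta,\xi}_\rho\bigr)\,\big|\,\cG_\theta\bigr]\le h(\theta,\xi)
\end{equation}
for all stopping times $\theta\le\rho\le T$ with no purchase in $(\theta,\rho)$ and
all $\xi$ as above.
\end{itemize}
We write $V^+:=\inf_{h\in\cV^+}h$.
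\end{definition}

\begin{lemma}\label{lem:upper}
Every Borel function $h$ satisfying (i)--(iii) dominates $V$.
\end{lemma}

\begin{proof}
Let $u$ be admissible for $y$. By (F2) and (ii), and then by (F1) and (iii),
\[
  \E[h(y_k)]\le\E[h(y_k^-)]\le\E[h(y_{k-1})],\qquad k\in\N.
\]
By \eqref{eq:finite}, we have $y_k=(T,X_T)$ eventually and $|h(y_k)|\le C(1+w\cE^*)$.
Dominated convergence gives $\E[U(W_T)]\le\E[h(T,X_T)]\le h(y)$.
\end{proof}

\section{Construction of the Value Function}\label{sec:iteration}

In this section we show that the iteration converges to $V$ and that $V$ is
continuous. Together, these facts make $V$ the least element of $\cV^+$.

\subsection{The Iteration}

Let $\cC$ be the set of continuous $h:\ST\to[0,\infty)$ which vanish on $\{w=0\}$ and
satisfy $h\le C(1+w^{1-\alpha})$ for some $C>0$. Holding the constant weight
$a\in\Pi$ for a period $r\in[0,T]$ corresponds to the operator
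\[
  \cP^{a,r}h(y):=\E\bigl[h\bigl(\bX^{a;y}_{(t+r)\wedge T}\bigr)\bigr],
  \qquad\text{and we set}\qquad \cP h:=\sup_{(a,r)\in\Pi\times[0,T]}\cP^{a,r}h.
\]
These operators do not depend on the basis.

\begin{lemma}\label{lem:feller}
Let $h\in\cC$. Then $\cP h$ and $\cM h\vee0$ belong to $\cC$, and $\cM h$ is upper
semi-continuous. The suprema defining $\cP h(y)$ and, where $\cD(y)\ne\emptyset$,
$\cM h(y)$ are attained by Borel functions of $y$.
\end{lemma}

\begin{proof}
By \eqref{eq:exp} and the stability of Lipschitz equations, $X^{a;0,x}_r$ is
continuous in probability and locally bounded in $L^2$ as a function of $(a,x,r)$.
Since \eqref{eq:sde} is time-homogeneous, $\cP^{a,r}h(y)$ is continuous in $(a,r,y)$.

For fixed $z$, the integrand in \eqref{eq:B} is continuous in $(y,q)$. This includes
the points where $m=0$, since $h$ is locally bounded. Locally in $(y,q)$, the
integrand is at most a constant times $m$, and $m$ is continuous with
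$\int m\,\rd z=1$. By generalized dominated convergence, $\cB^qh(y)$ is continuous in
$(y,q)$. It vanishes for $q\notin\cD(y)$, so
\[
  \cM h\vee0=\max_{q\in[0,\bar q(L)]}\cB^qh\qquad\text{on }\{w\le L\}.
\]

The maximum of a jointly continuous function over a fixed compact subset of
$\R^d$ is continuous, and the lexicographically smallest maximizer is Borel. If
$\cD(y)\neq\emptyset$, the smallest maximizer of $q\mapsto\cB^qh(y)$ is affordable,
because it is $0$ unless the maximum is positive. The growth bound and the value
at $w=0$ are preserved by \eqref{eq:exp} and \eqref{eq:B}. Finally, $\cM h$ equals
$\cM h\vee0$ on the closed set $\{w\ge K(t,0)\}$ and $-1$ elsewhere, so it is upper
semi-continuous.
\end{proof}

We can now define functions in $\cC$ by
\[
  v_0(y):=U(w),\qquad v_{n+1}:=\cP v_n\vee\cM v_n .
\]
They increase in $n$ because $r=0$ is allowed. Let $c:=\max_{a\in\Pi,\,n\le N}|a\mu^n|$
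and $\bar U(y):=U(e^{c(T-t)}w)$. Solutions of \eqref{eq:sde} started at $y$ satisfy
$\E[W_s]\le e^{c(s-t)}w$, so $\cP\bar U\le\bar U$ by Jensen's inequality. As also
$\cM\bar U\le\bar U$, induction gives $v_n\le\bar U$. The limit $v:=\lim_nv_n$ is
therefore finite and lower semi-continuous, and by monotone convergence
\begin{equation}\label{eq:excessive}
  U\le v\le\bar U,\qquad v\ge\cP v,\qquad v\ge\cM v.
\end{equation}
The inequality $v\ge\cP v$ concerns constant controls only. Lower semi-continuity
is enough to extend it to all controls.

\begin{lemma}\label{lem:SM}
The function $v$ satisfies \eqref{eq:SM} on every basis, for every control $\pi$, all
stopping times $\theta\le\rho\le T$, and every initial state $\xi$.
\end{lemma}

\begin{proof}
For an integer $\ell\ge1/T$, let $\theta_j:=(\theta+j/\ell)\wedge T$. Let $\pi^\ell$
equal $a_j$ on $(\theta_j,\theta_{j+1}]$, where $a_0:=0$ and
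$a_j:=\ell\int_{\theta_{j-1}}^{\theta_j}\pi_s\,\rd s\in\Pi$ for $j\ge1$. Put
$X^\ell:=X^{\pi^\ell;\theta,\xi}$. The weight $a_j$ is $\cG_{\theta_j}$-measurable and
the increments of $I$ after $\theta_j$ are independent of $\cG_{\theta_j}$. Hence
\[
  \E\bigl[v(\bX^\ell_{\theta_{j+1}})\,\big|\,\cG_{\theta_j}\bigr]
  =\cP^{a_j,1/\ell}v(\bX^\ell_{\theta_j})\le v(\bX^\ell_{\theta_j}).
\]
If $\rho_\ell$ is the first $\theta_j$ with $\theta_j\ge\rho$, discrete optional
sampling yields $\E[v(\bX^\ell_{\rho_\ell})\,|\,\cG_\theta]\le v(\theta,\xi)$.

By Lebesgue's differentiation theorem, $\pi^\ell\to\pi$ boundedly and
$\rd s\otimes\rd\P$-almost everywhere on $[\theta,T]$. By \eqref{eq:exp},
$X^\ell\to X^{\pi;\theta,\xi}$ uniformly in probability. Since $\rho_\ell\to\rho$, we
have $\bX^\ell_{\rho_\ell}\to\bX^{\pi;\theta,\xi}_\rho$ almost surely along a
subsequence. As $v$ is non-negative and lower semi-continuous, Fatou's lemma
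finishes the proof.
\end{proof}

The Borel maximizers of Lemma~\ref{lem:feller} define the \emph{$n$-move plan}.
Suppose that $j\ge1$ moves remain and the current position is $\zeta\in\ST$.
\begin{itemize}
\item If $\cM v_{j-1}(\zeta)>\cP v_{j-1}(\zeta)$, buy an opinion whose quality attains
$\cM v_{j-1}(\zeta)$.
\item Otherwise, take $(a,r)$ attaining $\cP v_{j-1}(\zeta)$ and hold the weight $a$ for
the period $r$, or until $T$ if that comes first.
\end{itemize}
After the last move, hold the weight $0$ until $T$.

\begin{proposition}\label{prop:value}
We have $v=V$.
\end{proposition}

\begin{proof}
By \eqref{eq:excessive} and Lemma~\ref{lem:SM}, Lemma~\ref{lem:upper} applies to $v$, so
$v\ge V$. Conversely, run the $n$-move plan from $y$, using the basis
$(\cY^{\nu,k},I^k)$ after the $k$-th purchase. Each move is a Borel function of the
current position and the number of remaining moves, and each purchase is
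affordable. The plan is thus an admissible strategy. Let $\zeta_i$ be the position
after $i$ moves. Given the information at that stage, $v_{n-i-1}(\zeta_{i+1})$ has mean
$\cP v_{n-i-1}(\zeta_i)$ if the next move is a trade, by (F1), and
$\cM v_{n-i-1}(\zeta_i)$ if it is a purchase, by (F2). In both cases this mean is
$v_{n-i}(\zeta_i)$. Therefore $v_n(y)=\E[v_0(\zeta_n)]=\E[U(W_T)]\le V(y)$.
\end{proof}

In particular, $V$ is lower semi-continuous and does not depend on the probability
space which carries the market.

\subsection{Continuity of the Value Function}

An agent with slightly different initial data can copy a given strategy until she
cannot pay a fee. If that happens, the original agent has little money left as
well. The following proof makes this precise.

\begin{proposition}\label{prop:cont}
The function $V$ is continuous, and hence belongs to $\cC$.
\end{proposition}

\begin{proof}
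Fix $L,M>0$ and $\delta\in(0,1)$. Let $y=(t,w,p)$ and $y'=(t+d,w',p')$ be points of
$\ST$ with $w,w'\le L$ and $|y-y'|<\delta$. Assume for now that all entries of $p$ are
positive.

Step 1. The copied strategy. Realize the market for $y$ on $[t,T+1]$. Let $u$ be
admissible for $y$ and put $\pi:=0$ after $T$. Consider a second agent in this market
who starts with $w'$ and whose clock shows $s+d$ at time $s$. Her horizon is thus
reached at time $T-d$, and her fee at time $s$ is $K(s+d,q)$. She copies $u$ until it
calls for a purchase she cannot afford, and from then on she neither trades nor
buys. As long as she copies, she has the same information as the first agent. Her
strategy is therefore admissible for $y'$ under
$\P':=\sum_n(p')^n\,\P[\,\cdot\,|Y_t=e_n]\ll\P$. Her terminal wealth $W'$ is at most
$L\cE^*$. Conditioning on $Y_t$ and using \eqref{eq:moments}, we find a constant $C_L$
with
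\begin{equation}\label{eq:prior}
  \E[U(W')]\le\E'[U(W')]+C_L\delta\le V(y')+C_L\delta.
\end{equation}

Step 2. Comparison of terminal wealth. Put
\[
  A:=\sum_{k:\,\tau_k\le T}\frac{K(\tau_k,q_k)}{\cE_{\tau_k}}\le w,\qquad
  A':=\sum_{k:\,\tau_k\le T-d}\frac{K(\tau_k+d,q_k)}{\cE_{\tau_k}}.
\]
Then $W_T=\cE_T(w-A)$ and $W'\ge\cE_{T-d}(w'-A')$. Indeed, if $A'\le w'$, the second
agent can pay every fee and equality holds, and otherwise the right-hand side is
negative.

On $\{\cE^*\le M\}$ the first agent pays no fee above $LM$, so all qualities bought
are at most $\bar q(LM)$. Let $\eta_M(\delta)$ be the modulus of continuity of $K$ on
$[0,T]\times[0,\bar q(LM)]$, divided by $K_{\min}$. On this event
$A'\le(1+\eta_M(\delta))A$, and so
\begin{align*}
  W_T-W'&\le(\cE_T-\cE_{T-d})(w-A)+\cE_{T-d}(w-w'+A'-A)\\
  &\le L|\cE_T-\cE_{T-d}|+M\bigl(\delta+L\eta_M(\delta)\bigr).
\end{align*}
On $\{\cE^*>M\}$ we have $W_T-W'\le L(\cE^*)^2/M$. By \eqref{eq:moments},
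\[
  \E[(W_T-W')\vee0]\le\gamma:=CL\sqrt\delta+M\bigl(\delta+L\eta_M(\delta)\bigr)+CL/M.
\]

Step 3. Conclusion. Since $U$ is increasing, subadditive and concave,
$\E[U(W_T)]\le\E[U(W')]+U(\gamma)$. With \eqref{eq:prior}, taking the supremum over $u$
gives
\[
  V(y)\le V(y')+C_L\delta+U(\gamma).
\]
By lower semi-continuity of $V$, this extends to all $p\in\Delta^N$. The error becomes
arbitrarily small if we choose first $M$ large and then $\delta$ small. As $y$ and
$y'$ may be interchanged, $V$ is uniformly continuous on $\{w\le L\}$. The remaining
requirements for $V\in\cC$ follow from \eqref{eq:excessive}.
\end{proof}

\begin{corollary}\label{cor:Vplus}
We have $V\in\cV^+$ and $V=V^+$.
\end{corollary}

\begin{proof}
The function $V=v$ is continuous and satisfies (i)--(iii) by \eqref{eq:excessive} and
Lemma~\ref{lem:SM}. By Lemma~\ref{lem:upper}, it lies below every element of $\cV^+$.
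\end{proof}

\section{The Exit Time Problem and Optimal Strategies}\label{sec:exit}

Since $V=V^+$, the intervention region of \cite{KMZ} is
\[
  \interv:=\{y\in\ST:V(y)=\cM V(y)\}.
\]
It is closed because $V-\cM V$ is non-negative and lower semi-continuous. Moreover,
$\cD(y)\ne\emptyset$ for $y\in\interv$ because $V\ge0$. We first show that nothing is
lost by postponing the first purchase until $\interv$ is reached.

\subsection{Reduction to the Exit Time Problem}

Given a basis, a point $y\in\ST$ and a control $\pi$, let
$\tau^\pi:=\inf\{s\in[t,T]:\bX^{\pi;y}_s\in\interv\}\wedge T$. The exit time problem is
\begin{equation}\label{eq:EP}\tag{EP}
  \sup_\pi\E\bigl[V\bigl(\bX^{\pi;y}_{\tau^\pi}\bigr)\bigr].
\end{equation}

\begin{theorem}\label{th:exit}
On every basis and for every $y\in\ST$, the value of \eqref{eq:EP} is $V(y)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:SM}, the value is at most $V(y)$. For the converse, let $g:=\cM V$ on
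$\S_T$ and $g:=V=U$ on $\{t=T\}$. Then $g$ is upper semi-continuous,
$-1\le\cM V\le g\le V$, and $\{g=V\}=\interv\cup\{t=T\}$.

Step 1. For each $n$ and each initial datum $(\theta,\xi)$, there are a control $\pi$
and a stopping time $\rho\in[\theta,T]$ with
\[
  \E\bigl[g\bigl(\bX^{\pi;\theta,\xi}_\rho\bigr)\bigr]\ge\E[v_n(\theta,\xi)].
\]
To see this, follow the $n$-move plan from $(\theta,\xi)$ and let $\rho$ be the time at
which it first calls for a purchase, or $T$ if it never does. Let $\iota\le n$ be the
number of moves made before stopping, and let $\zeta_i$ be the position after $i$
moves. All these moves are trades, so $v_{n-(i\wedge\iota)}(\zeta_{i\wedge\iota})$,
$i=0,\dots,n$, is a martingale. If $\iota<n$, its final value is
$\cM v_{n-\iota-1}(\bX_\rho)\le g(\bX_\rho)$. If $\iota=n$, its final value is
$U(W_T)=g(\bX_\rho)$.

Step 2. Restarting. Fix $\varepsilon>0$ and put $\rho_0:=t$. Suppose that a control has
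been defined up to a stopping time $\rho_{k-1}$. By monotone convergence, there is
$n$ with $\E[(V-v_n)(\bX_{\rho_{k-1}})]\le\varepsilon2^{-k}$. Step 1 extends the control
up to a stopping time $\rho_k\in[\rho_{k-1},T]$ such that
\begin{equation}\label{eq:chain}
  \E[V(\bX_{\rho_k})]\ge\E[g(\bX_{\rho_k})]\ge\E[V(\bX_{\rho_{k-1}})]-\varepsilon2^{-k}.
\end{equation}
This defines a control $\pi$ up to $\rho:=\lim_k\rho_k$, and we put $\pi:=0$ afterwards.
The process $\bX=\bX^{\pi;y}$ is continuous and $\sup_sV(\bX_s)$ is integrable. Hence
Fatou's lemma, dominated convergence and \eqref{eq:chain} give
\[
  \E[g(\bX_\rho)]\ge\limsup_{k\to\infty}\E[g(\bX_{\rho_k})]\ge\E[V(\bX_\rho)]\ge V(y)-\varepsilon .
\]
Since $g\le V$, it follows that $g(\bX_\rho)=V(\bX_\rho)$ almost surely, and thus
$\tau^\pi\le\rho$. Lemma~\ref{lem:SM} now shows that
$\E[V(\bX_{\tau^\pi})]\ge\E[V(\bX_\rho)]\ge V(y)-\varepsilon$.
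\end{proof}

\subsection{The Viscosity Characterization}

With $\cL^a\varphi:=\varphi_t+f(x,a)^\intercal\rD_x\varphi
+\frac12\Sigma(x,a)^\intercal\rD_x^2\varphi\,\Sigma(x,a)$, the dynamic programming
equation reads
\begin{equation}\label{eq:QVI}\tag{HJBQVI}
  \min\Bigl\{-\max_{a\in\Pi}\cL^ah,\;h-\cM h\Bigr\}=0\qquad\text{on }\S_T.
\end{equation}
A function $h\in\cC$ is a viscosity subsolution if $\max_a\cL^a\varphi(y)\ge0$ whenever
a $C^{1,2}$ function $\varphi$ touches $h$ from above on $\S_T$ at a point $y$ with
$h(y)>\cM h(y)$. It is a viscosity supersolution if $h\ge\cM h$ on $\S_T$ and
$\max_a\cL^a\varphi(y)\le0$ whenever $\varphi$ touches $h$ from below at $y\in\S_T$.

The definition in \cite{KMZ} uses the semi-continuous envelopes of $\cM h$. This
makes no difference for $h\in\cC$, because $h\ge0$ and Lemma~\ref{lem:feller} gives
$(\cM h)^*=\cM h$ and $(\cM h)_*\vee0=\cM h\vee0$. The functions in $\cC$ with terminal
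value $U$ form exactly the uniqueness class of \cite[Corollary 4.10]{KMZ}.

\begin{theorem}\label{th:viscosity}
The value function $V$ is the unique viscosity solution $h\in\cC$ of \eqref{eq:QVI}
with $h(T,w,p)=U(w)$.
\end{theorem}

The construction of optimal strategies does not rely on this result, and we prove
it in Appendix~\ref{app:viscosity}.

\subsection{Construction of Optimal Strategies}

The candidate strategy of \cite{KMZ} is built from an optimal feedback map for
\eqref{eq:EP}. There, such a map is taken from \cite{HL}, and its closed-loop
equation is assumed to be strongly solvable. We work under the same hypothesis,
and the origin of the map plays no role.

\begin{assumption}\label{ass}
We are given a Borel map $\hat\pi:\ST\to\Pi$ such that
\begin{equation}\label{eq:closed}
  \rd\hat X_s=f\bigl(\hat X_s,\hat\pi(s,\hat X_s)\bigr)\rd s
  +\Sigma\bigl(\hat X_s,\hat\pi(s,\hat X_s)\bigr)\rd I_s
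\end{equation}
has a pathwise unique strong solution for every initial datum $(\theta,\xi)$, and such
that the control $\hat\pi(\cdot,\hat X)$ is optimal for \eqref{eq:EP} from every point
of $\S_T\setminus\interv$.
\end{assumption}

Let $\hat q$ be any Borel map on $\interv$ with $\hat q(y)\in\cD(y)$ and
$\cB^{\hat q(y)}V(y)=\cM V(y)$. Lemma~\ref{lem:feller} provides one. The strategy
$u^*=(\pi^*,\nu^*)$ started at $y_0=y$ is defined recursively. Let $\hat X^k$ solve
\eqref{eq:closed} from $y_{k-1}$ on the basis $(\cY^{\nu^*,k-1},I^{k-1})$, and set
\[
  \tau_k^*:=\inf\{s\in[\tau^*_{k-1},T]:(s,\hat X^k_s)\in\interv\},\qquad
  \pi^*:=\hat\pi(\cdot,\hat X^k)\quad\text{on }[\tau^*_{k-1},\tau^*_k)\cap[t,T],
\]
where $\inf\emptyset=\infty$. On $\{\tau_k^*\le T\}$ we have $y_k^-\in\interv$, as
$\interv$ is closed. The agent then buys an opinion of quality
$q_k^*:=\hat q(y_k^-)$, which leads to $y_k$. We set $\pi^*$ and $q_k^*$ to zero wherever
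they are not yet defined. Every purchase is affordable, so $u^*$ is admissible. In
particular, by \eqref{eq:finite}, it makes finitely many purchases.

We can now state the main result, which contains \cite[Theorem 5.6]{KMZ}.

\begin{theorem}
In the model of Section~\ref{sec:model} we have $V=V^+$, and this function is the
unique viscosity solution of \eqref{eq:QVI} in $\cC$ with terminal value $U$. If
Assumption~\ref{ass} holds, then for every $y\in\ST$ the strategy $u^*$ is optimal.
\end{theorem}

\begin{proof}
The first sentence is Corollary~\ref{cor:Vplus} and Theorem~\ref{th:viscosity}. For the
second, we show that both inequalities in the proof of Lemma~\ref{lem:upper} are
equalities for $h=V$ and $u=u^*$.

Step 1. Trading. Start \eqref{eq:closed} at a deterministic point $\zeta\in\ST$ and stop
it on reaching $\interv\cup\{t=T\}$. The expected value of $V$ at the stopped position is
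$V(\zeta)$. This is trivial for $\zeta\in\interv\cup\{t=T\}$, and otherwise it follows
from Assumption~\ref{ass} and Theorem~\ref{th:exit}.

The increments of $I^{k-1}$ after $\tau^*_{k-1}$ are Brownian conditionally on
$y_{k-1}$. So under a regular conditional law given $y_{k-1}=\zeta$, the process
$\hat X^k$ is a weak solution of \eqref{eq:closed} from $\zeta$, for almost every $\zeta$.
By the Yamada--Watanabe theorem \cite[Proposition 5.3.20]{KS}, pathwise uniqueness
implies uniqueness in law. Hence $\E[V(y_k^-)]=\E[V(y_{k-1})]$.

Step 2. Purchases. On $\{\tau_k^*\le T\}$ we have
$\cB^{q_k^*}V(y_k^-)=\cM V(y_k^-)=V(y_k^-)$, and elsewhere $y_k=y_k^-$. By (F2),
$\E[V(y_k)]=\E[V(y_k^-)]$.

Step 3. Conclusion. The two steps give $\E[V(y_k)]=V(y)$ for all $k$. By
\eqref{eq:finite} and dominated convergence, the left-hand side tends to
$\E[V(T,X_T)]=\E[U(W_T)]$.
\end{proof}

\appendix

\section{Proof of the Viscosity Characterization}\label{app:viscosity}

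We use the Crandall--Ishii lemma \cite[Theorem 3.2]{CIL} in the following form. Let
$g_1,g_2$ be continuous on a locally compact set $O\subset\R^d$, let $k>0$, and suppose
that $(\zeta,\zeta')$ maximizes $g_1(\zeta)-g_2(\zeta')-\frac k2|\zeta-\zeta'|^2$ over
$O\times O$. Put $P:=k(\zeta-\zeta')$. Then there are symmetric matrices $G,G'$ such that
$(P,G)$ lies in the closed superjet $\overline J^{2,+}_Og_1(\zeta)$, $(P,G')$ lies in the
closed subjet $\overline J^{2,-}_Og_2(\zeta')$, and
\begin{equation}\label{eq:CI}
  \beta^\intercal G\beta-(\beta')^\intercal G'\beta'\le3k|\beta-\beta'|^2,
  \qquad\beta,\beta'\in\R^d.
\end{equation}
For continuous operators, viscosity inequalities stated with test functions carry
over to closed semijets; see \cite[Section 2]{CIL}.

\begin{proof}[Proof of Theorem~\ref{th:viscosity}]
We know that $V\in\cC$, $V(T,\cdot)=U$ and $V\ge\cM V$. In the first two steps,
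$y\in\S_T$, $r\in(0,T-t)$ is small, and $\rho\in(t,T)$ is the first time at which
$|\bX^{\pi;y}_s-y|=r$.

Step 1. The supersolution property. Suppose that $\varphi$ touches $V$ from below at $y$
and that $\cL^a\varphi(y)>0$ for some $a\in\Pi$. Choose $r$ such that $\cL^a\varphi>0$
within distance $r$ of $y$, and take $\pi\equiv a$. Lemma~\ref{lem:SM} and It\^o's formula
give the contradiction
\[
  V(y)\ge\E[V(\bX_\rho)]\ge\E[\varphi(\bX_\rho)]>\varphi(y)=V(y).
\]

Step 2. The subsolution property. Suppose that $\varphi$ touches $V$ from above at
$y\notin\interv$ and that $\max_a\cL^a\varphi(y)<0$. Put
$\tilde\varphi:=\varphi+|\cdot-y|^4$. Choose $r$ such that within distance $r$ of $y$
there is no point of $\interv$ and $\max_a\cL^a\tilde\varphi\le0$. For every control
$\pi$ we have $\rho\le\tau^\pi$, so Lemma~\ref{lem:SM} and It\^o's formula give
\[
  \E[V(\bX_{\tau^\pi})]\le\E[V(\bX_\rho)]\le\E[\tilde\varphi(\bX_\rho)]-r^4\le V(y)-r^4.
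\]
This contradicts Theorem~\ref{th:exit}.

Step 3. Uniqueness: removing the non-local term. Let $h_1,h_2\in\cC$ be a subsolution
and a supersolution which agree at time $T$. It suffices to show that $h_1\le h_2$. The
function $\psi(y):=e^{(c+1)(T-t)}(1+w)$ satisfies
\[
  \cL^a\psi\le-1\quad\text{for }a\in\Pi,\qquad
  \cB^q\psi(y)\le\psi(y)-K_{\min}\quad\text{for }q\in\cD(y).
\]
If $h_1\le h_2$ fails, then $\Theta:=\sup(h_1-\varepsilon\psi-h_2)>0$ for some
$\varepsilon>0$. Any maximizer $\bar y$ lies in $\S_T$, and for all $q\in\cD(\bar y)$,
\[
  \cB^qh_1(\bar y)\le\cB^qh_2(\bar y)+\varepsilon\cB^q\psi(\bar y)+\Theta
  \le h_2(\bar y)+\varepsilon\psi(\bar y)+\Theta-\varepsilon K_{\min}
  =h_1(\bar y)-\varepsilon K_{\min}.
\]
Thus $h_1(\bar y)>\cM h_1(\bar y)$, which also holds if $\cD(\bar y)=\emptyset$. By upper
semi-continuity of $\cM h_1$, we have $h_1>\cM h_1$ near every maximizer.

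Step 4. Uniqueness: doubling of variables. We have $h_2\ge0$, and
$h_1-\varepsilon\psi\to-\infty$ uniformly as $w\to\infty$. So for $k\in\N$ the function
\[
  (h_1-\varepsilon\psi)(\zeta)-h_2(\zeta')-\tfrac k2|\zeta-\zeta'|^2
\]
attains its maximum over $\ST\times\ST$ at a point $(\zeta_k,\zeta_k')$ in a compact set
independent of $k$. The maximum is at least $\Theta$, so $k|\zeta_k-\zeta_k'|^2$ is
bounded. Along a subsequence, $\zeta_k$ and $\zeta_k'$ therefore have a common limit
$\bar y$, and
\[
  0\le\limsup_{k\to\infty}\tfrac k2|\zeta_k-\zeta_k'|^2
  \le(h_1-\varepsilon\psi-h_2)(\bar y)-\Theta\le0.
\]
Hence $k|\zeta_k-\zeta_k'|^2\to0$, and $\bar y$ is a maximizer as in Step 3. For large $k$,
both points lie in $\S_T$ and $h_1>\cM h_1$ near $\zeta_k$.

Apply the Crandall--Ishii lemma with $O=\S_T$, $g_1=h_1-\varepsilon\psi$ and $g_2=h_2$.
Write $b:=(1,f)$ and $\varsigma:=(0,\Sigma)$ for the coefficients of $\bX$. The
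subsolution property of $h_1$ provides $a\in\Pi$ for which the first line below holds,
and the supersolution property of $h_2$ gives the second:
\begin{align*}
  b(\zeta_k,a)^\intercal P+\tfrac12\varsigma(\zeta_k,a)^\intercal G\,\varsigma(\zeta_k,a)
  &\ge-\varepsilon\cL^a\psi(\zeta_k)\ge\varepsilon,\\
  b(\zeta_k',a)^\intercal P+\tfrac12\varsigma(\zeta_k',a)^\intercal G'\varsigma(\zeta_k',a)
  &\le0.
\end{align*}
On compact sets, $b$ and $\varsigma$ are Lipschitz uniformly in $a$. Subtracting and
using \eqref{eq:CI}, we obtain $\varepsilon\le Ck|\zeta_k-\zeta_k'|^2\to0$, a
contradiction.
\end{proof}

\end{document}
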